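# Optimal Link Rate Selection over Diffusive Fading Channels using Linear Backoff

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study link rate selection from ACK/NACK feedback when the channel is correlated in time and its statistics are unknown. There are finitely many rates. A transmission succeeds exactly when the channel gain meets the threshold of its rate, and the lowest rate always succeeds. The gain is a diffusion, nondegenerate near the thresholds, sampled at $T$ slots in a fixed time interval. This covers Gauss–Markov Rayleigh, Rician and log-normal fading. We prove that the smallest expected regret against a transmitter that knows the channel is $(C^*+o(1))\sqrt T\log T$, and we give $C^*$ in closed form. The lower bound holds even for algorithms that know the law of the channel. It is attained by a deterministic linear backoff rule that knows only the rates. Exact Thompson sampling with the true channel law is strictly suboptimal, except possibly when the rate doubles at every relevant threshold. The main step is a proof that equally spaced probes are asymptotically the best way to detect that a Brownian motion has crossed a level.**

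***Index Terms*—Link rate selection, Fading channels, Regret minimization, Thompson sampling.**

## I. Introduction

A transmitter without channel state information (CSI) must infer the right rate from the outcomes of its own transmissions. Gupta, Eryilmaz and Srikant [1] study this problem when the channel state is i.i.d. across slots. They propose constrained Thompson sampling and prove logarithmic bounds on the regret against the best fixed rate.

A fading channel, however, has memory. Its best rate keeps changing, and a good algorithm should follow it. This raises three questions. How much throughput must be lost for lack of CSI? How much more is lost when the fading statistics are unknown? Is Thompson sampling the right way to explore? We answer them, to first order, for slow diffusive fading.

Let the rates be $0<r_1<\dots<r_n$, with thresholds $-\infty=x_1<x_2<\dots<x_n$. In slot $t$ the transmitter selects an index $i(t)$. The transmission succeeds if and only if $h(t)\ge x_{i(t)}$, and the outcome is known before the next slot. As in [1], a state that supports one rate supports all lower rates. We take
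$$h(t)=X(t/T),\qquad t=1,\dots,T,$$
where $X$ is a fixed diffusion (see Section IV). Thus $T$ is proportional to the number of slots in a coherence time. With $i^*(t)=\max\{i:x_i\le h(t)\}$, the regret is
$$R(T)=\sum_{t=1}^T\Big(r_{i^*(t)}-r_{i(t)}\mathbb 1\{i(t)\le i^*(t)\}\Big).$$

Our results involve the constants
$$\beta=-\frac{\zeta(1/2)}{\sqrt{2\pi}}\approx0.5826,\qquad \gamma=\beta^2+\frac14\approx0.5894,\qquad \kappa=\sqrt{\frac\gamma\pi}\approx0.433,$$
where $\zeta$ is the Riemann zeta function, and
$$C^*=\kappa\sum_{j=2}^n\ell_j\sqrt{r_{j-1}(r_j-r_{j-1})}. \tag{1}$$
Here $\ell_j$ is the normalized mean local time of $X$ at $x_j$. If $X$ is stationary, with diffusion coefficient $\sigma$ and continuous density $f$, then $\ell_j=\sigma(x_j)f(x_j)$.

In this model, our contributions are the following:

1) We give a deterministic algorithm, Linear Backoff Adaptation (LBA). It does not use $T$, the thresholds or the law of $X$ (see Section III).
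2) We prove that its expected regret is at most $(C^*+o(1))\sqrt T\log T$ (see Section IV).
3) We prove the matching lower bound for all algorithms, including those that know the channel law. Unknown statistics therefore cost nothing to first order (see Section V).
4) We prove that exact Thompson sampling can exceed the optimal constant by an arbitrarily large factor, depending on the rate set (see Section VI).

## II. Existing Algorithms

Bandit algorithms for rate selection were developed in [1], [2], and [2] also treats drifting success probabilities with a sliding window. Thompson sampling variants for fading channels are evaluated by simulation in [3], [4]. That Thompson sampling can explore poorly in changing environments was shown, for other models, in [5].

Aggarwal, Schniter and Koksal [6] formulate ACK/NACK rate adaptation over Markov fading as a partially observed control problem. Since its solution is impractical to compute, they compare a greedy rule numerically with a genie that sees the past channel states. For threshold errors and slow diffusive fading, we solve this control problem to first order.

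For general switching bandits, the regret is $\tilde O(\sqrt{nST})$ with $S$ switches [7], and this can be refined to a sum over the lengths of the phases [8]. Brownian reward means are studied in [9]. Paes Leme et al. [10] consider posted prices against a random walk with step $\epsilon$, which corresponds to a continuum of rates, and obtain a loss of $\tilde\Theta(\epsilon^{2/3})$ per slot. None of these results identifies a leading constant.

The protocols ARF [11] and AARF [12] lower the rate after failures and occasionally probe the next higher rate. ARF waits a fixed time between probes, while AARF doubles the wait up to a cap. LBA has the same skeleton, but its wait grows linearly and it keeps a separate clock for each rate.

## III. LBA: Linear Backoff Adaptation

For $j\ge2$, define
$$\alpha_j=\frac{r_{j-1}}{\gamma(r_j-r_{j-1})},\qquad \mathcal T_j=\Big\{\sum_{l=1}^k\big(1+\lceil\alpha_jl\rceil\big):k\ge1\Big\}.$$

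---
**Algorithm 1** Linear Backoff Adaptation

Set the level $c=n$.

**for** $t=1,2,\dots$:

1) (Probe) If $c<n$ and $t-s_{c+1}\in\mathcal T_{c+1}$, transmit at $r_{c+1}$. On success, set $c=c+1$.
2) Otherwise, transmit at $r_c$. On failure, set $s_c=t$ and then $c=c-1$.

**end for**

---

### A. Intuition

Suppose the channel has been slightly below $x_j$ for $t$ slots. A failed probe costs $a=r_{j-1}$. Each slot in which the channel has recovered unnoticed costs $b=r_j-r_{j-1}$.

The length of a Brownian excursion has a tail proportional to $t^{-1/2}$. The fade therefore ends at hazard rate $1/(2t)$, *whatever the speed of the channel*. This is why nothing needs to be estimated.

With probes $m$ slots apart, a recovery wastes $\gamma m$ good slots on average. The factor exceeds $1/2$ because the channel can recover and fade again between probes. The cost per slot is about $a/m+b\gamma m/(2t)$, which is smallest at $m=\sqrt{2\alpha_jt}$. This is the square-root rule of inspection theory [13], and it makes the $k$-th wait about $\alpha_jk$. Every dyadic range of fade lengths then contributes equally to the regret, which explains the factor $\log T$.

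### B. Implementation

It suffices to store, for each rate above the current level, a counter $k$ and the next scheduled slot. The storage is linear in $n$, and no posterior is maintained.

## IV. Upper Bound

We make the following assumptions throughout the paper.

**Assumption 1** (Diffusive fading). The continuous process $X$ does not depend on $T$, and
$$dX(u)=v(u)\,du+\sigma(X(u))\,dB(u),\qquad u\ge0,$$
where $B$ is a Brownian motion for a filtration $(\mathcal F_u)$ and $v$ is progressively measurable.

**Assumption 2** (Regularity near the thresholds). There are disjoint open intervals $I_j\ni x_j$, $j\ge2$, and a constant $V$ such that $\sigma$ is positive and $C^1$ on each $I_j$, and $|v(u)|\le V$ whenever $X(u)\in I_j$.

The process need not be stationary or Markov. We set $\ell_j=\mathbb E[L_j]/\sigma(x_j)$, where $L_j$ is the local time of $X$ at $x_j$ over $[0,1]$, normalized as in Tanaka's formula for $|X-x_j|$.

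**Theorem 1.** *Under Assumptions 1 and 2, LBA satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[R(T)]}{\sqrt T\log T}\le C^*.$$

The first two subsections develop tools that are also used in Section V. We use standard stochastic calculus and excursion theory from [14].

### A. Reduction to Brownian Cycles

An increasing $C^2$ change of scale, with derivative $1/\sigma$ near the thresholds, changes neither the outcomes nor the $\ell_j$. After shrinking the intervals and enlarging $V$, we may assume that $\sigma=1$ on $I_j=(x_j-\delta,x_j+\delta)$.

Fix $j$, extend $h(t)=X(t/T)$ to real $t$, and put
$$Y(t)=\sqrt T\,(h(t)-x_j),\qquad H=T/(\log T)^{3/2}.$$
While $h\in I_j$, the process $Y$ is a Brownian motion with drift at most $V/\sqrt T$ in absolute value. Let $\Lambda$ be its local time at zero.

Apply the Itô–Tanaka formula to a function that is supported in $I_j$, equals $|x-x_j|$ near $x_j$, and is smooth elsewhere. This shows that increments of $\Lambda$ over at most $2T$ slots have conditional second moment $O(T)$. By dominated convergence,
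$$\mathbb E[\Lambda(T\pm H)]=(\ell_j+o(1))\sqrt T. \tag{2}$$

Below, $W$ is a standard Brownian motion started at zero.

**Lemma 1.** *Let $\varsigma$ be a stopping time with $Y(\varsigma)=0$. The following hold uniformly, conditionally on the past at $\varsigma$.*

*(a) With probability $1-O(T^{-10})$, $h$ stays in $I_j$ during $[\varsigma,\varsigma+H]$.*

*(b) Let $\Phi\ge0$ be a functional of paths on $[0,H]$, which may depend on that past. If its second moment is $O(T^2)$ for both $Y(\varsigma+\cdot)$ and $W$, then*
$$\mathbb E[\Phi(Y(\varsigma+\cdot))]=(1+o(1))\,\mathbb E[\Phi(W)]+O(T^{-4}).$$

*Proof.* After the first exit of $h$ from $I_j$, continue $Y$ as a driftless Brownian motion. Girsanov's theorem gives a measure under which the modified path is Brownian. Its log-density has quadratic variation at most $V^2(\log T)^{-3/2}$.

Under either measure, the exponential martingale inequality shows that the log-density exceeds $(\log T)^{-1/8}$ in absolute value with probability $\exp(-\Omega((\log T)^{5/4}))$. It also shows that the exit has probability $\exp(-\Omega((\log T)^{3/2}))$. Outside these two events the paths agree and the density is $1+o(1)$. On them, use the Cauchy–Schwarz inequality. □

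By (b), the mean local time in the unit of time following a zero is bounded below by a constant. Hence
$$\mathbb E\big[\#\{0\le t\le T:Y\text{ has a zero in }[t,t+1]\}\big]=O(\sqrt T), \tag{3}$$
where $t$ ranges over integers.

Now take any algorithm, and include its random seed in $\mathcal F_0$. The first *cycle* starts at the first zero of $Y$. A cycle started at $\varsigma$ ends at the first slot after $\varsigma$ in which $r_j$ is used successfully, or at $\varsigma+H$ if that is earlier. The next cycle starts at the first zero at or after this end. We record three facts.

- The local time $\Lambda$ grows only during cycles.
- At most one cycle starts in each $[t,t+1)$. By (3), $O(\sqrt T)$ cycles start before $T$ in expectation.
- Count the slots with $Y\ge0$ strictly inside cycles, up to time $T$. By (3), this count differs from the time spent above zero during those cycles by $O(\sqrt T)$ in expectation.

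While $h\in I_j$, all rates below $r_j$ succeed and all rates above it fail. Let $\Pi$ be the set of times, measured from $\varsigma$, at which the algorithm would use $r_j$ if exactly the rates below $r_j$ succeeded from then on. This *schedule* is determined at time $\varsigma$. On the event in Lemma 1(a), the algorithm follows it until the cycle ends. A similar reduction to fixed sequences is used for the lower bound in [10].

For a locally finite schedule $\Pi\subset(0,\infty)$, let $\tau=\min\{t\in\Pi:W_t\ge0\}$, with $\min\emptyset=\infty$. Let $U(t)$ be the mean time that $W$ spends above zero before $\tau\wedge t$. Let $\lambda(t)$ be its mean local time at zero up to $\tau\wedge t$. Write
$$N=\sum_{t\in\Pi,\ t\le H}\mathbb P(\tau>t),\qquad U=U(H),\qquad\lambda=\lambda(H).$$
By Lemma 1, these are the conditional means of a cycle's number of failures at $r_j$, its time above zero and its local time. The errors are a factor $1+o(1)$ and a term $O(T^{-4})$.

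The formulas of Itô and Tanaka give
$$U(t)=\mathbb E[(W_{\tau\wedge t}^+)^2],\qquad\lambda(t)=2\,\mathbb E[W^+_{\tau\wedge t}]. \tag{4}$$
Negative excursions longer than $y$ occur at rate $(2\pi y)^{-1/2}$ per unit of local time, and no probe succeeds during one. The compensation formula therefore gives
$$\mathbb P(\tau>t,\,W_t<0)=\int_0^t\frac{d\lambda(s)}{\sqrt{2\pi(t-s)}}. \tag{5}$$
Integrating (5) and using $t\,\mathbb P(\tau>t)\le\int_0^t\mathbb P(\tau>s)\,ds$, we get
$$\mathbb P(\tau>t)\le\frac{U(t)}t+\frac{\lambda(t)}{\sqrt t}. \tag{6}$$

### B. The Overshoot Function

Let $P_m$ denote convolution with the $\mathcal N(0,m)$ law. Let $Z$ be the first positive value of a standard Gaussian random walk started at zero. We use the following classical facts.

- $Z$ has a density and an exponential moment, $\mathbb EZ=1/\sqrt2$, and $|1-\mathbb Ee^{i\omega Z}|^2=1-e^{-\omega^2/2}$ (the Wiener–Hopf factorization) [15].
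- $\mathbb E[Z^2]/(2\,\mathbb EZ)=\beta$ [16], [17].
- The renewal function $G$ of $Z$, counting the renewal at zero, satisfies $G(y)=\sqrt2(y+\beta)+O(e^{-c_0y})$ for some $c_0>0$ [18]. By Wald's identity, $G(y)\ge\sqrt2\,y$.

Define
$$\mu(x)=\sqrt2\,\mathbb P(Z>x)\mathbb 1\{x\ge0\},\qquad p(x)=\sqrt2\,G(-x)\mathbb 1\{x<0\}.$$
Then $\mu$ is the limiting density of the overshoot. Its mean is $\beta$, and
$$|\hat\mu(\omega)|^2=\frac{1-e^{-s}}s,\qquad s=\omega^2/2. \tag{7}$$
Expanding at $\omega=0$ shows that $\mu$ has variance $1/4$, so its second moment is $\gamma$.

On $x<0$, the function $p(x)-2|x|$ is nonnegative and tends to $2\beta$ exponentially fast. The renewal equation reads $p(x)-\mathbb Ep(x+Z)=\sqrt2\,\mathbb 1\{x<0\}$. Applying the other Wiener–Hopf factor to it gives
$$P_1p=p+\mu. \tag{8}$$

Finally, let
$$F(x)=x^2-\int_x^\infty p(y)\,dy+\beta p(x). \tag{9}$$
Then $F(x)=x^2$ for $x\ge0$, and (8) gives $P_1F=F$ on $x<0$. Also, $F$ converges exponentially fast as $x\to-\infty$. By optional stopping, $F(x)$ is the mean squared overshoot above zero of the walk started at $x<0$. Hence $F\ge0$ and $F(-\infty)=\gamma$. Since $F=P_1F$ on $x<0$, the derivative $F'$ is bounded there and decays exponentially.

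### C. One Cycle of LBA

**Lemma 2.** *Let $a,b,\epsilon>0$ and $\alpha=a/(b\gamma)$. Consider the schedule with $t_0\in(0,2]$ and $t_k=t_{k-1}+m_k$, where $m_k=1+\lceil\alpha k\rceil$. For large $H$, uniformly in $t_0$,*
$$aN+bU\le(1+\epsilon)\,\kappa\sqrt{ab}\;\lambda\log H+O_\epsilon(1).$$

*Proof.* By (5),
$$N=\int_0^H\ \sum_{k:\,s<t_k\le H}\frac{d\lambda(s)}{\sqrt{2\pi(t_k-s)}}.$$
Keep only the first term of each sum. The result is the expected number of gaps that are reached before $\tau$, contain a zero and end below zero. By reflection, the same expected number end above zero, so this is at most $1$.

The $l$-th subsequent term has $t_k-s\ge\alpha l^2/2$, and $l\le\sqrt{2H/\alpha}$. Therefore
$$N\le1+\lambda\Big(\frac{\log H}{2\sqrt{\pi\alpha}}+O(1)\Big). \tag{10}$$

Next let $F_m(x)=mF(x/\sqrt m)$. Then $F_m(x)=x^2$ on $x\ge0$, and $P_mF_m=F_m$ on $x<0$. Let $K$ be the first index with $t_K\ge H$. By (4) and telescoping,
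$$U\le\mathbb E[F_{m_K}(W_{\tau\wedge t_K})]=O(1)+\sum_{k=1}^{K-1}\mathbb E\big[(F_{m_{k+1}}-F_{m_k})(W_{t_k});\,\tau>t_k\big].$$
With $y=x/\sqrt m$, we have $\partial_mF_m(x)=F(y)-yF'(y)/2$. This is bounded for $y<0$. It is at most $(1+\epsilon)\gamma$ for $y\le-D$, for some $D=D(\epsilon)$.

If $W_{t_k}>-D\sqrt{m_{k+1}}$, the next probe succeeds with probability bounded below in terms of $D$. The expected number of such $k$ with $t_k<\tau$ is therefore $O_\epsilon(1)$. The increments $m_{k+1}-m_k$ are nonnegative and bounded, so
$$U\le(1+\epsilon)\gamma\sum_{k=1}^{K-1}(m_{k+1}-m_k)\mathbb P(\tau>t_k)+O_\epsilon(1)\le(1+\epsilon)\gamma\alpha N+O_\epsilon(1).$$
The last step is summation by parts, since $m_k-\alpha k$ is bounded and $\mathbb P(\tau>t_k)$ is nonincreasing.

Thus $aN+bU\le(2+\epsilon)aN+O_\epsilon(1)$. The claim follows from (10) and $a/\sqrt{\pi\alpha}=\kappa\sqrt{ab}$. □

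### D. Proof of Theorem 1

A *suspension* of $r_j$ starts in a slot $s$ in which the level drops from $j$. It ends when the level returns to $j$. Its *checkpoints* are the slots $s+\mathcal T_j$, which cut it into *gaps*. Gaps that begin by time $T$ have length $O(\sqrt T)$.

Let $N_j'$ count the failures at $r_j$ up to time $T$. Let $U_j'$ count the slots up to $T$ that lie strictly inside a suspension of $r_j$ and have $h(t)\ge x_j$. A failure at $r_j$ costs at most $r_{j-1}$. A success at $r_i$ costs $\sum_{i<j\le i^*(t)}(r_j-r_{j-1})$. Hence
$$R(T)\le\sum_{j=2}^n\big(r_{j-1}N'_j+(r_j-r_{j-1})U'_j\big). \tag{11}$$

Let $\mathcal G$ be the event that, for every $j$, no interval of length $T^{2/3}$ in $[0,2T]$ contains both a visit of $h$ to $x_j$ and a time with $h\notin I_j$. For large $T$, its failure requires $B$ to move by $\delta/2$ in time $T^{-1/3}$. So $\mathbb P(\mathcal G^c)=O(T^{-10})$. Fix $j$. On $\mathcal G$, the following hold for large $T$.

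*(i) A suspension of $r_j$ ends at its first checkpoint with $h\ge x_j$.* This is clear if the level is then $j-1$. Suppose it is at most $j-2$. The most recent failure was then at a rate no higher than $r_{j-1}$. Without failures the level rises every $O(\sqrt T)$ slots, so that failure occurred $O(\sqrt T)$ slots earlier. Thus $h$ moved from below $x_{j-1}$ to $x_j$ in that time, contradicting $\mathcal G$.

*(ii) If a suspension starts at $s>2n$, then $s$ is the first use of $r_j$ in a cycle that starts while the level is $j$.* At a fixed level, probes are at least two slots apart. A run of failures thus lowers the level at least every second slot, so the last success before $s$ is at some $s'\ge s-2n$. Its rate is at least $r_j$, and $\mathcal G$ excludes a higher rate. The first zero of $Y$ in $[s',s)$ starts the required cycle.

A cycle that starts at level $j$ has the schedule of Lemma 2, with $a=r_{j-1}$ and $b=r_j-r_{j-1}$. Sum Lemma 2 over such cycles that start before $T$, using Lemma 1, (2) and (3). Their expected contribution to the $j$-th term of (11) is at most
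$$\big((1+\epsilon)\kappa\sqrt{ab}\,\ell_j+o(1)\big)\sqrt T\log T+O_\epsilon(\sqrt T). \tag{12}$$

Call a gap that begins by time $T$ *exceptional* if its suspension started in the first $2n$ slots, or if it ends more than $H/2$ slots after its suspension started. By (ii), on $\mathcal G$ every cost not covered by (12) lies in an exceptional gap, endpoints included.

There are $O(T/H)$ suspensions with exceptional gaps, and their total length is $O(T)$. A suspension of length $y$ has $O(\sqrt y)$ gaps, each of length $O(\sqrt y)$. By Cauchy–Schwarz, $\sum\sqrt y=O(T/\sqrt H)$ over these suspensions. This bounds the remaining failures.

On $\mathcal G$, a gap contributes to $U_j'$ only if $Y$ has a zero in it. By Lemma 1 at the first such zero, the gap then ends with $h\ge x_j$ with conditional probability at least $1/3$. By (i), on $\mathcal G$ this happens for at most one gap per suspension. The expected total length of the contributing exceptional gaps is therefore also $O(T/\sqrt H)$.

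Since $T/\sqrt H=\sqrt T(\log T)^{3/4}$, these terms are negligible. Sum (12) over $j$ and let $\epsilon\to0$. □

## V. Lower Bound

We now allow the algorithm to be randomized, and to depend on $T$, the thresholds, the law of $X$ and $\mathcal F_0$. Define
$$N_j=\#\{t\le T:h(t)\in I_j,\ h(t)<x_j,\ i(t)=j\},$$
$$U_j=\#\{t\le T:h(t)\in I_j,\ h(t)\ge x_j,\ i(t)\ne j\}.$$

**Theorem 2.** *Under Assumptions 1 and 2, for all $a,b>0$ and $j\ge2$, uniformly over algorithms,*
$$\mathbb E[aN_j+bU_j]\ge\big(\kappa\sqrt{ab}\,\ell_j-o(1)\big)\sqrt T\log T. \tag{13}$$
*Consequently, every algorithm has $\mathbb E[R(T)]\ge(C^*-o(1))\sqrt T\log T$.*

### A. Equal Spacing Is Optimal

A crossing that is missed by one probe may be caught by any later probe. The cost of a schedule is therefore not a sum over its gaps, and irregular patterns could conceivably beat regular ones. The next theorem rules this out.

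**Theorem 3.** *Let $\Pi$ consist of $K$ points in $(0,M)$. Start a Brownian motion at zero at time $u$. Let $A(u)$ be the mean time it spends above zero until its first successful probe or time $M$, whichever is earlier. There is an absolute constant $C$ such that, for every $m>0$,*
$$\int_0^MA(u)\,du+\gamma m^2K\ \ge\ 2\gamma mM-Cm^2\big(1+\sqrt{M/m}\big). \tag{14}$$
*When $M$ is a multiple of $m$, probes with spacing $m$ give equality up to an error of the same order.*

*Proof.* By Brownian scaling, take $m=1$. From now on, $m$ denotes the length of a generic gap. Write $\langle\cdot,\cdot\rangle$ for the integral of a product, $\|\cdot\|$ for the $L^2$ norm, and $\mathbb 1_-$, $\mathbb 1_+$ for the indicators of $x<0$ and $x\ge0$.

*Step 1: Bounded gaps.* Suppose a gap has length $m>3.2$, and add a probe at its midpoint. This never increases $A$. For $u$ in the first half of the gap, the path is positive at the midpoint with probability $1/2$. It would then spend at least $m/4$ of the second half above zero, on average. So $\int A$ falls by at least $m^2/16>\gamma$, and the left side of (14) decreases.

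We may therefore assume that all gaps $m_1,\dots,m_{K+1}$ are at most $3.2$. We also place a probe at $M$, which does not change $A$.

A gap in which the path visits $[0,\infty)$ ends in success with probability at least $1/2$. Hence $A\le6.4$. By (4) and (6), a path started at zero remains undetected for time $t$ with probability $O(t^{-1/2})$.

*Step 2: A particle system.* Start Brownian particles with density $p$, and remove those that are nonnegative at a probe. The surviving and removed densities are
$$p_0=p,\qquad p_k=\mathbb 1_-P_{m_k}p_{k-1},\qquad\nu=\sum_{k=1}^{K+1}\mathbb 1_+P_{m_k}p_{k-1}.$$
Particles with initial density $2|x|\mathbb 1_-$ first reach zero at unit rate, because
$$\int_0^\infty2y\cdot\frac{y\,e^{-y^2/2u}}{\sqrt{2\pi u^3}}\,dy=1.$$
The rest of $p$ is bounded and nonnegative, and sends mass $O(\sqrt M)$ to zero by time $M$. By Step 1 and (4),
$$\int x^2\nu=\int_0^MA+O(\sqrt M),\qquad\int\nu=M+O(\sqrt M). \tag{15}$$

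Put $g=F-\gamma$, $d_m=(P_m-P_1)p$ and $Jf(x)=\int_{-\infty}^xf$. The function $g$ decays exponentially at $-\infty$, and $d_m$ does so at both ends. All pairings below therefore converge absolutely.

Since $\int d_m=m-1$, (9) gives $(P_m-P_1)g=\beta d_m+Jd_m$. Since $P_1g=g$ on $x<0$, telescoping gives
$$\langle\nu,g\rangle=\sum_k\langle p_{k-1},\beta d_{m_k}+Jd_{m_k}\rangle-\langle p_{K+1}-p,g\rangle. \tag{16}$$
Let $z_k=p_k-p$. By (8), $z_0=0$ and $z_k=\mathbb 1_-(P_{m_k}z_{k-1}+d_{m_k})$, so each $z_k$ is in $L^2$.

We claim that, for $0<m\le3.2$ and every $z\in L^2$ supported on $x<0$,
$$\langle p+z,\beta d_m+Jd_m\rangle\ \ge\ \gamma(m-1)+\frac\beta2\big(\|P_mz+d_m\|^2-\|z\|^2\big). \tag{17}$$
Assume this for now. Since $\|z_k\|\le\|P_{m_k}z_{k-1}+d_{m_k}\|$, summing (17) in (16) yields
$$\langle\nu,g\rangle\ge\gamma(M-K-1)+\frac\beta2\|z_{K+1}\|^2-\langle z_{K+1},g\rangle\ge\gamma(M-K-1)-\frac{\|\mathbb 1_-g\|^2}{2\beta}.$$
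As $\langle\nu,g\rangle=\int x^2\nu-\gamma\int\nu$, this and (15) prove (14). For unit gaps, (16) gives $\langle\nu,g\rangle=0$, which proves the equality statement. It remains to establish (17).

*Step 3: The term without $z$.* Write $s=\omega^2/2$, $\xi_m=e^{-ms}$ and $d\bar\omega=d\omega/(2\pi)$. Put
$$\phi=\frac{\hat\mu}{1-\xi_1},\qquad\psi_m=\xi_m-1+m(1-\xi_1).$$
By (7) and (8),
$$|\phi|^2=\frac1{s(1-\xi_1)},\qquad\hat d_m=(\xi_1-\xi_m)\phi.$$

Let $y_1(m)=\langle p,d_m\rangle$ and $y_2(m)=\langle p,Jd_m\rangle$. Both are continuous on $[0,\infty)$. Both vanish at $m=0$ and $m=1$, because $d_0=-\mu$ is supported on $x\ge0$ and $d_1=0$.

Let $q=P_{m/2}p$. Its slope tends to $-2$ at $-\infty$ and to $0$ at $+\infty$, and its higher derivatives decay exponentially. The heat equation, integration by parts and Plancherel's theorem give
$$y_1''(m)=\tfrac14\|q''\|^2=\int s^2\xi_m|\phi|^2d\bar\omega,\qquad y_2''(m)=\tfrac14\langle q,q'''\rangle=-\tfrac14\int q'q''=\tfrac12.$$
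Hence $y_1(m)=\int\psi_m|\phi|^2d\bar\omega$ and $y_2(m)=m(m-1)/4$. The classical formula $\int_0^\infty\big(\frac1{e^s-1}-\frac1s\big)s^{-1/2}ds=\sqrt\pi\,\zeta(1/2)$ gives
$$y_1'(1)=\int\Big(\frac1s-\frac1{e^s-1}\Big)d\bar\omega=\beta.$$
Subtracting the tangents at $m=1$, we obtain
$$\langle p,\beta d_m+Jd_m\rangle-\gamma(m-1)=\beta\int\chi_m|\phi|^2d\bar\omega+\frac{(m-1)^2}4, \tag{18}$$
where $\chi_m=\xi_m-\xi_1+\xi_1\log(\xi_1/\xi_m)$.

*Step 4: Minimizing over $z$.* Since $J\mu=0$ on $x<0$, we may replace $Jd_m$ by $J(d_m-(m-1)\mu)$ in the pairing with $z$. The latter function is in $L^2$. Its Fourier transform is $\pm i\psi_m\phi/\omega$, with the sign depending on the convention. By Plancherel's theorem,
$$Q:=\langle z,\beta d_m+Jd_m\rangle+\frac\beta2\big(\|z\|^2-\|P_mz+d_m\|^2\big)$$
is the integral against $d\bar\omega$ of
$$\frac\beta2(1-\xi_m^2)|\hat z|^2+\operatorname{Re}\Big[\overline{\hat z}\,\phi\Big(\beta(1-\xi_m)(\xi_1-\xi_m)\pm\frac{i\psi_m}\omega\Big)\Big]-\frac\beta2(\xi_1-\xi_m)^2|\phi|^2.$$
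Minimizing over $\hat z(\omega)\in\mathbb C$ at each frequency gives
$$Q\ge-\beta\int\frac{(\xi_1-\xi_m)^2}{1+\xi_m}|\phi|^2d\bar\omega-\frac1{2\beta}\int\frac{\psi_m^2\,d\bar\omega}{2s^2(1-\xi_1)(1-\xi_m^2)}. \tag{19}$$

*Step 5: Comparison.* We show that each term on the right of (18) covers the corresponding term of (19).

For the first, use $(4+2y)(y\log y-y+1)\ge3(y-1)^2$, the elementary inequality behind Pinsker's inequality [19, proof of Lemma 2.5]. With $y=\xi_1/\xi_m$, it gives
$$\chi_m\ge\frac{3(\xi_1-\xi_m)^2}{4\xi_m+2\xi_1}\ge\frac{(\xi_1-\xi_m)^2}{1+\xi_m},$$
since $\xi_m+2\xi_1\le3$.

For the second, note that $\psi_m$ is the error at $m$ of the linear interpolation of $x\mapsto e^{-sx}$ at $0$ and $1$. Hence
$$\psi_m=m(m-1)s^2E,\qquad E=\iint_{u,w\ge0,\ u+w\le1}e^{-s(u+mw)}\,du\,dw.$$
Apply Cauchy–Schwarz, use $e^{-2su}\le e^{-su}$, and enlarge the triangle to the unit square. This gives the first bound below, and enlarging the triangle directly gives the second:
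$$E^2\le\frac{(1-\xi_1)(1-\xi_m^2)}{4ms^2},\qquad E\le\frac{(1-\xi_1)(1-\xi_m)}{ms^2}.$$
The last integrand in (19) is therefore at most $(m-1)^2\min\{m/8,\,2/\omega^4\}$. Split the integral at $|\omega|=3/2$ and use $m\le3.2$. It is at most
$$\frac{(m-1)^2}\pi\Big(\frac35+\frac{16}{81}\Big)\le0.26\,(m-1)^2\le\frac\beta2(m-1)^2.$$
So the last term of (19) is at least $-(m-1)^2/4$. Adding (18) and (19) proves (17). □

### B. One Cycle of an Arbitrary Algorithm

**Lemma 3.** *For $a,b>0$, as $H\to\infty$, uniformly over schedules,*
$$aN+bU\ge\big(\kappa\sqrt{ab}-o(1)\big)\lambda\log H.$$

*Proof.* We may assume that $bU\le\kappa\sqrt{ab}\,\lambda\log H$, since otherwise there is nothing to prove. Put $t_*=(\log H)^3$ and $\lambda_*=\lambda(t_*)$. By (6), $\mathbb P(\tau>t_*)=O(\lambda(\log H)^{-3/2})$. By (4) and Cauchy–Schwarz,
$$\lambda-\lambda_*\le2\,\mathbb E[W^+_{\tau\wedge H};\tau>t_*]\le2\sqrt{U\,\mathbb P(\tau>t_*)}=O\big(\lambda(\log H)^{-1/4}\big).$$
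Thus $\lambda_*=(1-o(1))\lambda$.

By (5), each probe at a time $t\in[t_*,H]$ contributes at least $\lambda_*/\sqrt{2\pi t}$ to $N$. Next consider the first zero after $t_*$, on the event $\{\tau>t_*,\,W_{t_*}<0\}$. The compensation formula shows that its density at $u>t_*$ is
$$\int_0^{t_*}\frac{d\lambda(s)}{2\sqrt{2\pi}\,(u-s)^{3/2}}\ge\frac{\lambda_*}{2\sqrt{2\pi}\,u^{3/2}}.$$

Fix $\eta>0$. Place in $[t_*,H]$ consecutive blocks of the form $(w/(1+\eta),w]$. There are $(1-o(1))\log H/\log(1+\eta)$ of them.

Consider a block of length $M=\eta w/(1+\eta)$ with $K$ interior probes. Charge it for these probes. If the first zero after $t_*$ falls in the block, also charge it for the subsequent undetected time above zero within it. By the strong Markov property, the block contributes to $aN+bU$ at least
$$\frac{b\lambda_*}{2\sqrt{2\pi}\,w^{3/2}}\Big(\int_0^MA(u)\,du+\frac{2aw}bK\Big).$$

Apply Theorem 3 with $m=\sqrt{2aw/(b\gamma)}$. Since $w\ge t_*$, we have $M/m\to\infty$ uniformly over blocks. The contribution is therefore at least
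$$(1-o(1))\frac{b\lambda_*\cdot2\gamma mM}{2\sqrt{2\pi}\,w^{3/2}}=(1-o(1))\,\lambda_*\kappa\sqrt{ab}\,\frac\eta{1+\eta}.$$
Sum over the blocks and let $\eta\to0$. □

### C. Proof of Theorem 2

Consider the cycles that start by time $T-H$. They end by time $T$, and they contain all the local time accumulated by $T-H$.

On the event in Lemma 1(a), each failure at $r_j$ during such a cycle is counted by $N_j$. Each slot strictly inside the cycle with $Y\ge0$ is counted by $U_j$, because using $r_j$ in that slot would have ended the cycle.

Apply Lemma 3 to the schedule of each cycle and sum. By Lemma 1 and (3),
$$\mathbb E[aN_j+bU_j]\ge\big(\kappa\sqrt{ab}-o(1)\big)\,\mathbb E[\Lambda(T-H)]\log H-O(\sqrt T).$$
Together with (2), this proves (13).

The sets of slots counted by $N_2,U_2,\dots,N_n,U_n$ are disjoint. A slot counted by $N_j$ costs $r_{j-1}$, and a slot counted by $U_j$ costs at least $r_j-r_{j-1}$. Summing (13) with these weights gives the bound on $\mathbb E[R(T)]$. □

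**Remark 1.** A genie that sees $h(t-1)$ can use the rate $r_{i^*(t-1)}$. By (3), its regret is $O(\sqrt T)$. When $C^*>0$, a bound based on past channel states, as in [6], therefore misses the cost of ACK/NACK feedback by at least a logarithmic factor.

## VI. Thompson Sampling and Examples

### A. Exact Thompson Sampling

Give Thompson sampling the true law of $X$ as its prior, together with the thresholds and exact inference. It then draws $i(t)$ from the conditional law of $i^*(t)$ given the past rates and outcomes. Like the constrained sampler of [1], it respects the ordering of the rates. It also uses the full dynamics of the channel.

**Theorem 4.** *Under Assumptions 1 and 2, this algorithm satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E[R(T)]}{\sqrt T\log T}\ge\kappa\sum_{j=2}^n\ell_j\,\frac{r_j}2.$$
*The right side is strictly larger than $C^*$ unless $r_j=2r_{j-1}$ for every $j$ with $\ell_j>0$.*

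*Proof.* Given the history, $i(t)$ and $i^*(t)$ are independent and identically distributed. For $i<k$, the pair $(i(t),i^*(t))=(i,k)$ costs $r_k-r_i$. The equally likely pair $(k,i)$ costs $r_i$. Therefore
$$\mathbb E[R(T)]=\frac12\,\mathbb E\sum_{t=1}^Tr_{\max\{i(t),i^*(t)\}}\mathbb 1\{i(t)\ne i^*(t)\}\ge\sum_{j=2}^n\frac{r_j}2\,\mathbb E[N_j+U_j].$$
Now apply (13) with $a=b=1$. The last statement is the AM–GM inequality for $r_{j-1}$ and $r_j-r_{j-1}$. □

Suppose that $C^*>0$. If $r_j=(1+\epsilon)r_{j-1}$ for all $j$, the regret of Thompson sampling is asymptotically at least $(1+\epsilon)/(2\sqrt\epsilon)$ times that of LBA. This factor is unbounded as $\epsilon\to0$.

For the 802.11g rates used in [1], the consecutive ratios are $3/2$, $4/3$ and $9/8$. The corresponding factors are about $1.06$, $1.15$ and $1.59$, and the bound on the overall ratio is a weighted average of them.

### B. Gauss–Markov Fading

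Consider the stationary Rayleigh channel $h(t)=|g(t)|$, where
$$g(t+1)=\rho\,g(t)+\sqrt{1-\rho^2}\,w(t),\qquad\rho=e^{-1/T},$$
and the $w(t)$ are i.i.d. unit-power circular complex Gaussians. Let $x_2>0$. This channel is a sampled version of
$$dX=\Big(\frac1{2X}-X\Big)du+dB,$$
whose stationary density is $2xe^{-x^2}$. The assumptions hold, with $\ell_j=2x_je^{-x_j^2}$.

Theorem 2 allows the algorithm to know the initial state, so it applies to every successive block of $T$ slots. Theorem 1 applies to LBA restarted at each block. Hence, as $T\to\infty$, the optimal long-run throughput lies below the perfect-CSI throughput by
$$(1+o(1))\;2\kappa\sum_{j=2}^nx_je^{-x_j^2}\sqrt{r_{j-1}(r_j-r_{j-1})}\ \cdot\ \sqrt{1-\rho}\,\log\frac1{1-\rho}$$
per slot. For this long-run statement, the restarts do use the value of $T$.

The same assumptions hold for the norm of an isotropic Gauss–Markov vector plus a constant vector, with positive thresholds. This includes Rician fading and maximal-ratio combining over independent, identically distributed branches. They also hold for log-normal shadowing driven by an Ornstein–Uhlenbeck process.

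## VII. Conclusion

For finitely many rates, threshold errors and diffusive fading, the optimal regret against perfect CSI is $(C^*+o(1))\sqrt T\log T$, with $C^*$ given by (1). One linear backoff rule attains it for every such channel without knowing its statistics. Exact Thompson sampling generally does not, even when it is given those statistics.

The results are asymptotic, and the neglected terms are smaller only by slowly growing factors. They do not cover smooth band-limited fading, noisy feedback or packet error curves with soft thresholds.
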